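# Pruning GNNs on Random Graphs: Optimal Depth with Full 1-WL Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can trade nonlinear layers for long-range linear aggregation. We ask how far this trade can go on the random graph $G(n,p)$ without losing any distinction made by the Weisfeiler-Lehman (1-WL) test. We show that 1) for every $p\le 1/2$, the least number of layers is, with high probability,
$$\log_4\Big(1+\frac{\ln n}{np-\ln np}\Big)+O(1).$$
Walk aggregation attains this value, and adding all path and hop aggregations saves at most a constant. 2) At constant average degree $d\ne1$, the value is $\frac12\log_2L+O(1)$, where $L=\Theta(\log n)$ is the number of 1-WL rounds. The expected fraction of nodes left unsettled by $t$ layers is $\exp(-\Theta(4^t))$. 3) A single layer already identifies every node outside small, almost acyclic pieces, even at the phase transition.

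## 1. Introduction

A message-passing GNN (MP-GNN) with injective updates performs one round of the 1-WL test per layer (Xu et al., 2019; Morris et al., 2019). Ma et al. (2025) propose to prune most of these layers. Their $k$-th layer aggregates over walks of length $2^{k-1}$, so that about $\log_2L$ layers cover the range of $L$ rounds. On sparse random graphs, their pruned test finds as many node classes as 1-WL (their Table 10). The agreement cannot hold on all graphs (Remark 4.6), which leaves a question: *on a random graph, how many layers does a network really need in order to match 1-WL?*

Above the connectivity threshold there is little to prune. For $p\ge(1+\delta)\ln n/n$, a bounded number of 1-WL rounds identifies every node (Czajka & Pandurangan, 2008; Gaudio et al., 2025). For $p=1/2$, three walk counts suffice (Verbitsky & Zhukovskii, 2023). Below the threshold, the stable colouring was analysed by Anastos et al. (2024) and Verbitsky & Zhukovskii (2024). At constant average degree, however, 1-WL needs $\Omega(\log n)$ rounds to reach it. To our knowledge, neither a sublogarithmic upper bound nor an unbounded lower bound has been published for long-range layers in this regime.

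We determine the depth for every $p\le1/2$, up to an absolute additive constant. Logarithmic pruning turns out to be valid on random graphs. At constant degree $d\neq1$, half of $\log_2L$ layers are necessary and sufficient. The obstacle is the presence of repeated trees of logarithmic size.

## 2. Preliminaries

### 2.1. Notations

Graphs are finite and simple, with adjacency matrix $A$ and maximum degree $\Delta$. As in Ma et al. (2025), $A^k$ counts walks of length $k$, $P_k$ counts paths of length $k$, and $O_k$ indicates distance exactly $k$.

The *cycle rank* of a connected graph is $|E|-|V|+1$. A *limb* is a side of a bridge that is a tree, rooted at its end of the bridge. The *2-core* is the largest subgraph of minimum degree at least 2.

### 2.2. The Weisfeiler-Lehman Test

A colouring is *equitable* if nodes of equal colour have equal multisets of neighbour colours. The 1-WL test converges to the coarsest equitable refinement of the input colouring, called the *stable colouring*. We write $L(G)$ for the number of rounds needed. In a forest, two nodes have the same stable colour exactly when their components, rooted at them, are isomorphic.

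### 2.3. Random Graphs

The graph $G(n,p)$ has no node features, and "whp" means with probability tending to 1. Throughout,
$$d=np,\qquad \varphi=d-\ln d,\qquad s=1+\frac{\ln n}{\varphi}.$$
Note that $\varphi\ge\max(1,d/2)$. We use three published facts.

- **(F1)** For $d\le1/2$, and for fixed $d<1$, whp all components have $O(\log n)$ nodes and at most one cycle. The size of a given node's component has an exponential tail (Erdős & Rényi, 1960).
- **(F2)** For $\ln^5n\le d\le n/2$, whp a bounded number of 1-WL rounds gives all nodes different colours (Czajka & Pandurangan, 2008).
- **(F3)** If $N$ independent real variables each take every value with probability at most $\theta<1$, their sum takes every value with probability $O(1/\sqrt{(1-\theta)N})$ (Rogozin, 1961).

## 3. Long-Range Message Passing Framework

### 3.1. $K$-Walk Message Passing

We assume injective aggregation and combination, so a network is a sequence of colourings. Let $\chi_0$ be the input colouring. A *$K$-walk layer* computes
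$$\chi_{t+1}(v)=\big((A^k\mathbf 1_C)(v)\ :\ 0\le k\le K,\ C\text{ a class of }\chi_t\big).\tag{1}$$
We take $K=\infty$ unless stated otherwise. A *full layer* also records $(P_k\mathbf 1_C)(v)$ and $(O_k\mathbf 1_C)(v)$ for all $k$. It is at least as strong as any layer of the $a_k$-walk, $K$-Path and $K$-Hop frameworks of Ma et al., pruned or not.

### 3.2. Depth

A node is *settled* at time $t$ if every node with the same $\chi_t$-colour has the same stable colour. Let $D(G)$ be the first time at which walk layers settle all nodes. Define $D_{\rm full}(G)$ likewise for full layers. Then $D_{\rm full}\le D\le L$.

One further layer gives the graph-level power of 1-WL. If $G'$ has the same histogram of $\chi_{D(G)+1}$ as $G$, then $\chi_{D(G)}$ is equitable on $G'$ with the same parameters, so 1-WL does not separate the two graphs.

## 4. Optimal Depth on Random Graphs

All proofs are in Appendix B.

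### 4.1. The Number of Layers

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $p=p(n)\in(0,1/2]$, whp $G\sim G(n,p)$ satisfies*
$$\log_4s-C\ \le\ D_{\rm full}(G)\ \le\ D(G)\ \le\ \log_4s+C.$$

For every constant $d$, including $d=1$, the depth is therefore $\frac12\log_2\ln n+O(1)$.

**Corollary 4.2.** *For every $p\le1/2$, whp $D\le\frac12\log_2(L+1)+O(1)$. For fixed $d\ne1$, with constants depending on $d$:*

1. *whp $L=\Theta(\log n)$ and $D=\frac12\log_2L+O(1)$;*
2. *for every fixed $t\ge t_0$ and all large $n$, the expected fraction of nodes unsettled by $t$ walk layers lies between $\exp(-C4^t)$ and $\exp(-c4^t)$.*

### 4.2. Expressive Power of the First Layer

Let $K_0=\lceil2C_0\ln n\rceil+1$, where $C_0$ is the absolute constant of Lemma B.1. Let $X$ be the set of nodes whose list of walk counts $((A^k\mathbf 1)(v))_{k\le K_0}$ is shared by no other node. Put $Y=V\setminus X$, and call the components of $G[Y]$ *pieces*.

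**Theorem 4.3.** *There is an absolute constant $\rho_0$ such that, for $d\le\ln^5n$, whp:*

1. *every piece has at most $n^{2/3}$ nodes and cycle rank at most $\rho_0$;*
2. *for any disjoint connected sets $T,T'\subseteq Y$, at most $\rho_0+1$ edges join $T$ to nodes of $X$ adjacent to $T'$;*
3. *if $d\ge1+\varepsilon$ for a fixed $\varepsilon>0$, every piece has $O_\varepsilon(s)$ nodes.*

The idea is that two nodes with equal walk counts need a fresh coincidence at every distance at which their neighbourhoods differ. Expansion makes it too unlikely that every node of a large connected set has such a partner.

### 4.3. Expressive Power of the Remaining Layers

Two deterministic lemmas govern the pieces. The first depends only on the size of a *repeated* limb. This matters near $d=1$, where Theorem 4.3 gives no logarithmic bound on the size of a piece.

**Lemma 4.4.** *Let $H$ be a coloured graph whose components have cycle rank at most $\rho$. Let $m\ge1$, and suppose that no two disjoint limbs with more than $m$ nodes are isomorphic as coloured rooted trees. Then $D(H)\le\log_4m+O(\rho+1)$.*

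**Lemma 4.5.** *For each $t\ge0$ there are non-isomorphic trees $F^0_{t+1},F^1_{t+1}$ with $7\cdot4^{t+1}-1$ nodes, maximum degree 3 and diameter at most $4t+10$, with the following property. After $t$ full layers they have equal colour histograms, and their roots have equal colours.*

*Remark 4.6.* For $t=5$, 1-WL separates these trees within 31 rounds, but five layers do not. So Theorem 4.1 of Ma et al. fails for the aggregation in their Eq. (7). This does not concern their Algorithm 5, which applies a nonlinear hash after every step of a walk.

## 5. Layer and Propagation Complexity

The $a_k$-walk framework allows only one walk length per layer. This restriction costs at most a factor of two.

**Proposition 5.1.** *For every $n$-node graph $G$ and all but at most $4n^4$ positive integers $a$, the lengths $a,a+1,a,a+1,\dots$ settle all nodes within $2D(G)$ layers. Hence some $a\le n^5$, depending only on $n$ and $p$, works whp on $G(n,p)$.*

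*Table 1.* Layers needed to match 1-WL on $G(n,d/n)$ for fixed $d\ne1$.

| Aggregation in each layer | Layers |
|---|---|
| Neighbours (MP-GNN) | $\Theta(\log n)$ |
| One walk length, at most $n^5+1$ | at most $\log_2\ln n+O(1)$ |
| Walk lengths up to $K=O(\log n)$ | $\frac12\log_2\ln n+O(1)$ |
| All walks, paths and hops | $\frac12\log_2\ln n+O(1)$ |

The saving is in nonlinear layers. The third row uses $O(\log n\log\log n)$ propagation steps in total, slightly more than an MP-GNN. All statements assume exact arithmetic and unrestricted width.

## 6. Conclusion

We determined the number of long-range layers needed to match 1-WL on $G(n,p)$, up to an additive constant and for every $p\le1/2$. One layer reduces the graph to almost acyclic pieces. After a constant overhead, each further layer multiplies the size of the trees that can be recognised by four. We have not determined the optimal constant for one walk length per layer, or whether path or hop aggregation alone attains the bound.

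# Appendix

## A. Related Work

**Long-range linear aggregation.** Layers that mix powers of an adjacency operator appear in MixHop (Abu-El-Haija et al., 2019). Chen et al. (2021) separate networks with a single stage of linear aggregation from MP-GNNs. Mathys et al. (2026) treat nonlinear depth and propagation depth as separate design parameters.

**Iteration numbers.** 1-WL can need $n-1$ rounds (Kiefer & McKay, 2020). Higher-dimensional WL needs logarithmically many rounds on graphs of bounded treewidth (Grohe & Verbitsky, 2006). The walk refinement of Lichter et al. (2019) colours pairs of nodes and reads the colours along each walk, so it is stronger than (1).

**Origins of the techniques.** Lemma B.1 combines the level-by-level exposure of Bollobás (1982) with anti-concentration of walk counts, which Verbitsky & Zhukovskii (2023) use for $p=1/2$. Working outwards from identified nodes is also the strategy of Ding et al. (2022) and Verbitsky & Zhukovskii (2024). The expansion estimate (3) is of the kind proved by Fountoulakis & Reed (2008). Exchanging limbs with equal closed-walk counts goes back to Schwenk (1973).

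## B. Proofs

By passing to subsequences, we may assume that $d$ stays in one of the ranges considered.

### B.1. Proof of Theorem 4.3

For distinct nodes $u,v$, let $V_k$ be the set of nodes at distance $k$ from $\{u,v\}$. Call a node *private* if its distances to $u$ and $v$ differ, and let $N_k$ count the private nodes of $V_k$. For $k\ge1$, each of them has a private neighbour in $V_{k-1}$, so $N_k\le\Delta N_{k-1}$.

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for $1/2\le d\le\ln^5n$, whp the following holds for all $u\ne v$ and all $\ell$. If $|V_0\cup\dots\cup V_\ell|\le n/2$ and $(A^k\mathbf 1)(u)=(A^k\mathbf 1)(v)$ for all $k\le\ell+1$, then*
$$\sum_{k\le\ell}\ln(1+N_k)\le C_0\ln n.$$

*Proof.* Fix $u,v$. Let $\mathcal F_k$ reveal all pairs with an end in $V_0\cup\dots\cup V_{k-1}$ and all pairs inside $V_k$. It determines $N_k$ and all walks of length at most $k$ from $u$ or $v$. We have
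$$(A^{k+1}\mathbf 1)(u)-(A^{k+1}\mathbf 1)(v)=\sum_z\big(A^k(u,z)-A^k(v,z)\big)\deg z.$$
The coefficients vanish beyond $V_k$ and are nonzero on the private nodes of $V_k$.

Given $\mathcal F_k$, the degrees in earlier levels are fixed. The degrees in $V_k$ are constants plus independent $\mathrm{Bin}(n',p)$ variables, where $n'$ counts the unexplored nodes. If $n'\ge n/2$, then $n'p\ge1/4$, so these variables have atoms at most an absolute $\theta<1$. For $N_k\ge1$, (F3) shows that the sum vanishes with probability at most
$$\min\big(\theta,O(N_k^{-1/2})\big)\le(1+N_k)^{-\gamma},$$
where $\gamma>0$ is absolute. The last bound also holds for $N_k=0$.

Let $Z_\ell=\prod_{k\le\ell}(1+N_k)^\gamma$ if the hypotheses hold for $\ell$, and $Z_\ell=0$ otherwise. With $Z_{-1}=1$, this is a nonnegative supermartingale. It exceeds $n^3$ at some time with probability at most $n^{-3}$. Take a union bound over $u,v$, and set $C_0=3/\gamma$. ∎

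For an edge $uw$, the *branch* $B_\ell(u,w)$ is the ball of radius $\ell-1$ around $w$ in $G-u$. Given $v\ne u$, call a branch at $u$ *exclusive* if all its nodes are strictly closer to $u$ than to $v$.

**Lemma B.2.** *If two branches $B_\ell(u,\cdot)$ are not exclusive, then $u$ lies on a cycle of length at most $4\ell$. If three are not, the ball of radius $2\ell$ around $u$ has cycle rank at least 2.*

*Proof.* Suppose $z\in B_\ell(u,w)$ and $\mathrm{dist}(v,z)\le\mathrm{dist}(u,z)$. A shortest path from $v$ to $z$ then avoids $u$ and has length at most $\ell$. So $G-u$ has a path of length at most $2\ell-1$ from $w$ to $v$. Join $u$ to two or three such paths. ∎

We need two further observations. First, a ball of radius $q$ with cycle rank at least 2 contains a path on $k\le4q+1$ nodes together with two more edges among those nodes. The expected number of these subgraphs is at most
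$$\sum_{k\le4q+1}k^4d^{k+1}/n.\tag{2}$$

Second, suppose that statement 2 fails. Take spanning trees of $T$ and $T'$, take $\rho_0+2$ of the edges in question, and add an edge to $T'$ from each of their ends in $X$. The result is a connected subgraph of cycle rank $\rho_0+1$, which we call a *witness*.

**Case 1: $d\le1/2$.** Statements 1 and 2 follow from (F1), for any $\rho_0\ge1$.

**Case 2: $1/2\le d\le1+\varepsilon_0$.** Put $r=\lceil2C_0\ln n\rceil$. Choose the absolute constant $\varepsilon_0>0$ so that $(1+\varepsilon_0)^{40r}\le n^{0.1}$ for large $n$.

By (2), whp every ball of radius $9r$ has at most one cycle. Whp every such ball also has at most $n^{2/3}$ nodes. Otherwise $n^{4/3}$ ordered pairs would be within distance $18r$, whereas their expected number is at most $(18r+1)n^{1.1}$.

Call a cycle *short* if its length is at most $4r$. Let $Y'$ be the set of nodes of $Y$ on no short cycle. We claim that $G[Y']$ has no path with $2r$ edges.

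Suppose it has one. Let $u$ be its middle node, and let $v\ne u$ have the same walk counts. Both halves of the path are shortest paths, since otherwise they would meet a short cycle. By Lemma B.2, one half lies, apart from $u$, in an exclusive branch $B_r(u,w)$. Thus $N_k\ge1$ for all $k\le r$. As $r\ln2>C_0\ln n$, this contradicts Lemma B.1.

It follows that a piece meets at most one short cycle, since otherwise two short cycles would be within distance $2r+1$. If it meets one, all its nodes are within distance $2r$ of that cycle. If it meets none, its diameter is below $2r$. So every piece lies in a ball of radius $4r$, and every witness would lie in a ball of radius $9r$. Statements 1 and 2 follow.

**Case 3: $1+\varepsilon\le d\le\ln^5n$.** Put
$$r=\lceil\ln^{3/4}n\rceil,\qquad q=\lceil\ln^{0.9}n\rceil,\qquad M=\exp(\ln^{2/3}n).$$
Whp $\Delta\le\ln^6n$, and by (2) every ball of radius $q$ has at most one cycle. Now call a cycle *short* if its length is at most $8r$. Distinct short cycles are at distance at least $q/2$.

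*Connected sets expand.* Choose $\eta\in(0,1/2)$ with $1+\ln d\le(1-2\eta)d$ for all $d\ge1+\varepsilon$. A fixed set of $k\le\sqrt n$ nodes has a binomial number of outside neighbours, with mean $(1-o(1))dk$, independently of its internal edges. For a small constant $\beta>0$, Chernoff's bound shows that this number is below $\beta dk$ with probability at most $e^{-(1-\eta)dk}$.

The expected number of $k$-node subtrees is at most $n(ed)^k$. Hence the expected number of connected $k$-sets with so few neighbours is at most $ne^{-\eta dk}$. Take $C_1=2/\eta$. Since $s\ge\ln n/d$, whp
$$|N(S)\setminus S|\ge\beta d|S|\quad\text{for all connected }S\text{ with }C_1s\le|S|\le\sqrt n.\tag{3}$$

*Nodes of $Y$ have few large branches.* Let $u\in Y$ have the same walk counts as $v\ne u$. Suppose that an exclusive branch $B_{2r}(u,w)$ has at least $M$ nodes. Then $N_k\ge M/(2r)$ for some $k\le2r$. Since $N_{k-j}\ge N_k/\Delta^j$ and $N_0=2$,
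$$\sum_{j\le2r}\ln(1+N_j)\ \ge\ \frac{(\ln N_k)^2}{4\ln\Delta}=\Omega\Big(\frac{\ln^{4/3}n}{\ln\ln n}\Big).$$
Balls of radius $2r$ have $n^{o(1)}$ nodes, so this contradicts Lemma B.1. By Lemma B.2, at most two branches $B_{2r}(u,\cdot)$ have $M$ or more nodes. At most one does if $u$ is on no short cycle.

*Few heavy edges leave a connected subset of $Y$.* Suppose $S\subseteq Y$ is connected and $|S|=\lceil C_1s\rceil$. Call an edge $uw$ with $u\in S$ and $w\notin S$ *heavy* if $|B_r(u,w)|\ge M$. Each node of $S$ has at most two heavy edges, and at most one if it is on no short cycle.

Let $uw$ and $u'w'$ be heavy, with $u\ne u'$ both on no short cycle. Suppose that a path $u,y,\dots,u'$ in $G[S]$ has length at most $r$. Then $u\notin B_r(u',w')$, since otherwise $u'$ would lie on a short cycle. Therefore $B_r(u',w')\subseteq B_{2r}(u,y)$, and $u$ has two large branches, which is impossible.

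So such nodes are more than $r$ apart in $G[S]$. Packing disjoint balls in $G[S]$ shows that there are $O(1+|S|/r)$ of them. In the same way, $S$ meets $O(1+|S|/q)$ short cycles. The number of heavy edges is thus at most
$$\min\big\{2|S|,\ O(r+|S|/r+r|S|/q)\big\}=o(d|S|).$$
Indeed, the second bound is $o(|S|)$ when $|S|\ge\ln^{0.8}n$, and otherwise $d\ge\ln^{0.2}n$.

*Contradiction.* Let $W$ be the set of outer ends of heavy edges, so $|W|\le\beta d|S|/2$. Put $S_0=S$ and $S_{j+1}=S_j\cup(N(S_j)\setminus W)$. For $j\le r$ these sets are connected and have $n^{o(1)}$ nodes. By (3),
$$|S_r|\ge(1+\beta/2)^r|S|.$$
But every node of $S_r\setminus S$ lies in $B_r(u,w)$ for some non-heavy edge $uw$ leaving $S$. Hence $|S_r|\le(1+\Delta M)|S|$. These bounds conflict because $r\gg\ln(\Delta M)$. So every piece has fewer than $C_1s$ nodes, which proves statement 3.

*Cycle rank.* Take $\varepsilon=\varepsilon_0$, so that $C_1$ is absolute, and fix an integer $\rho_0>4C_1$. Pieces and witnesses have $k\le2C_1s+\rho_0+2$ nodes. Since $1+\ln d\le2\varphi$, the expected number of connected $k$-sets with cycle rank above $\rho_0$ is at most
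$$n(ed)^k(k^2p)^{\rho_0+1}\le n^{4C_1-\rho_0+o(1)}.$$
Summing over $k$ proves statements 1 and 2. ∎

### B.2. Proof of Lemma 4.4

Call a function or set *known at time $t$* if it, or its indicator, is constant on the classes of $\chi_t$. Let $R=\sum_kx^kA^k$, a formal power series. If a real function $f$ is known, then $Rf$ is known one layer later. So are the multiset of values of $f$ on the neighbours and the distance to each level set of $f$. So is every spectral projection $E_\lambda f$, because $A^kf=\sum_\lambda\lambda^kE_\lambda f$.

**Step 1: finding roots.** Let $Z$ consist of the 2-core and the one or two centroids of each tree component. We show that $Z$ is known at time $O(1)$.

On each component, let $\lambda$ be the largest eigenvalue and $\psi=E_\lambda\mathbf 1>0$. Both are known at time 1, since $\lambda$ is the largest number with $(E_\lambda\mathbf 1)(v)\ne0$. The average degree of the component is $\bar d=E_\lambda(\deg/\psi)/E_\lambda(1/\psi)$. So $\sigma=\bar d-\deg$ is known at time 2, and
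$$\omega=\frac1\psi\sum_{\mu\ne\lambda}\frac{E_\mu(\sigma/\psi)}{\lambda-\mu}$$
is known at time 3. As $\sigma/\psi\perp\psi$, we have $(\lambda-A)(\psi\omega)=\sigma/\psi$. Equivalently,
$$\sum_{w\sim v}\psi_v\psi_w(\omega_v-\omega_w)=\sigma_v.$$
Summing over a $k$-node limb with root $v$ and bridge $vw$ gives
$$\psi_v\psi_w(\omega_v-\omega_w)=k\bar d-(2k-1).$$
This is positive if the component has a cycle. It equals $1-2k/N$ in an $N$-node tree.

Let $S$ be the known set of nodes having no neighbour with smaller $\omega$. It meets every component. In a tree it is the set of centroids, and in any other component it lies in the 2-core.

Put $\ell=\mathrm{dist}(\cdot,S)$. Call $z$ a *junction* if at least two neighbours $w$ have $\ell(w)\le\ell(z)$. A node $v$ is in the 2-core exactly when some junction $z$ satisfies $\mathrm{dist}(v,z)=\ell(z)-\ell(v)$. To see this, start at a core node and increase $\ell$ within the core for as long as possible; the last node is a junction. From a node outside the core, increasing paths stay outside the core, where there are no junctions. The condition can be read from distances to known sets, so $Z$ is known.

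Deleting the edges inside $Z$ leaves a forest rooted at $Z$. Write $\delta(v)$ for the depth of $v$ and $T_v$ for its coloured subtree. A node counts as its own ancestor.

**Step 2: one layer informs all descendants.** For $v\notin Z$, let $g_v$ be the generating function of closed walks at $v$ in $T_v$. Splitting walks at their first visit to the parent $v'$ gives
$$(Rf)(v)=x\,g_v\,(Rf)(v')\quad\text{whenever }f\text{ vanishes on }T_v.\tag{4}$$
Taking $f=\mathbf 1_Z$ shows that $g_v$ is known at time $O(1)$.

Walks of length $k$ from $v$ to depth $\delta(v)+k$ count descendants. Those to depth $\delta(v)-k$ read an ancestor. Hence the following is known at time $O(1)$: the list $c_0(v)$ of the input colour, $|T_z|$ and $g_z$ over all ancestors $z$ of $v$, with $g_z$ omitted at the root.

Let $h_t(z)$ be the histogram of $c_t$ on $T_z$, and define
$$c_{t+1}(v)=\big(c_t(v),\ (h_t(z))_{z\text{ ancestor of }v}\big).$$
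Then $c_t(v)$ determines the depth of $v$ and the $c_t$-colours of its ancestors. We claim that $c_{t+1}$ is known one layer after $c_t$.

Let $C$ be a class of $c_t$ at depth $j$. A walk from $v$ to $C$ that visits $Z$ has length at least $\delta(v)+j$, with equality only if it goes straight up and straight down. Classify all other walks by their shallowest node $z$. This gives
$$(R\mathbf 1_C)(v)=\sum_z|C\cap T_z|\,x^{\delta(v)+j-2\delta(z)}\,\gamma_z+O\big(x^{\delta(v)+j+1}\big),$$
where $z$ runs over the ancestors of $v$ of depth at most $j$. At the root, $\gamma_z=1$. Otherwise $\gamma_z$ is $g_z$ times the product of the $g_y$ along the two paths from $z$, excluded, to the ends of the walk.

Each $\gamma_z$ has constant term 1 and depends only on $c_t(v)$, $C$ and $\delta(z)$. The exponents are distinct and at most $\delta(v)+j$. So the numbers $|C\cap T_z|$ can be read off in turn, which proves the claim.

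**Step 3: the factor four.** We prove by induction that
$$c_t(u)=c_t(v)\text{ and }h_t(u)\ne h_t(v)\ \Longrightarrow\ \|(h_t(u)-h_t(v))^+\|_1\ge4^t.\tag{5}$$
For $t=0$ this holds because $|T_u|=|T_v|$.

Assume the hypothesis of (5) for $t+1$. Among the $c_{t+1}$-colours with different counts in $T_u$ and $T_v$, choose a shallowest one. It is deeper than $u$. Let $\alpha$ be its $c_t$-colour, and let $\alpha'$ be the $c_{t+1}$-colour of its parent. Let $W$ be the set of nodes with $c_t$-colour $\alpha$ whose parent has $c_{t+1}$-colour $\alpha'$. On $W$, the functions $c_{t+1}$ and $h_t$ determine each other.

The colour $\alpha'$ occurs equally often in $T_u$ and $T_v$. It determines the parent's histogram $h_t$, and therefore the sum of $h_t$ over that parent's children in $W$. Thus
$$\sum_{w\in W\cap T_u}h_t(w)=\sum_{w\in W\cap T_v}h_t(w).$$
All terms have the same mass $N$. Cancelling equal terms leaves a nonempty relation $a_1+\dots+a_r=b_1+\dots+b_r$ with $a_i\ne b_j$ for all $i,j$. In particular $r\ge2$.

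By induction, $\|\min(a_1,b_j)\|_1\le N-4^t$. Since $a_1\le\sum_j\min(a_1,b_j)$ entrywise, we get $N\le r(N-4^t)$. Hence
$$rN\ge\frac{r^2}{r-1}\,4^t\ge4^{t+1}.$$
The $c_{t+1}$-colour of a node records whether it has an ancestor $w\in W$ with $h_t(w)\in\{a_1,\dots,a_r\}$. There are exactly $rN$ more such nodes in $T_u$ than in $T_v$. This proves (5).

Now take the least $t$ with $4^t>m$. By (5), nodes with equal $c_t$-colours and subtrees of size at most $m$ have equal histograms. In particular, they have equal multisets of child colours. By induction on size, their subtrees are isomorphic. So the isomorphism type $\tau(v)$ of $T_v$ is known at time $\log_4m+O(1)$ wherever $|T_v|\le m$.

**Step 4: large subtrees.** Call $v\notin Z$ *big* if $|T_v|>m$. One layer later, $\tau$ is known at the big nodes without big children. Their subtrees are disjoint limbs, hence pairwise non-isomorphic, so these nodes have unique colours.

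Every big node is the only ancestor, at its depth, of one of them. So all big nodes have unique colours after one more layer. After $O(1)$ further layers, $\tau$ is known everywhere. So is the list $\tau^*(v)$ of its values on the ancestors of $v$.

**Step 5: the set $Z$.** On $Z$, let $\kappa_0$ record $\tau$ and the degree in $H[Z]$. Let $\kappa_{j+1}(v)=((R\mathbf 1_C)(v))_C$, where $C\subseteq Z$ runs over the classes of $\kappa_j$. Each step takes one layer and refines the previous colouring. For $y=R\mathbf 1_C$ and $v\in Z$, equation (4) gives
$$y(v)=\mathbf 1_C(v)+x\sum_{w\in N(v)\cap Z}y(w)+x^2y(v)\sum_{w\text{ child of }v}g_w.$$
So if $v$ has degree 2 in $H[Z]$, the values of $\kappa_{j+1}$ at $v$ and at one neighbour determine its value at the other.

Call the nodes of degree other than 2 in $H[Z]$ *kernel nodes*. Each directed edge $vw$ of $H[Z]$ starts a *word* of $\kappa_j$-colours, read up to the next kernel node, or forever if there is none. The pair $(\kappa_{j+1}(v),\kappa_{j+1}(w))$ determines this word. Hence $\kappa_{j+2}(v)$ determines the multiset of words starting at $v$. Two layers therefore simulate one 1-WL round on the multigraph of kernel nodes, with directed edges labelled by $\kappa_0$-words.

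Fix any two components. They have at most $4\rho+4$ kernel nodes, so this refinement stabilises on them within $O(\rho+1)$ layers. After $O(1)$ more layers, the following colouring of the two components is known:

- a kernel node gets its stable kernel colour;
- any other node of $Z$ gets its pair of $\kappa_0$-words, with the stable kernel colours at their ends;
- a node outside $Z$ gets $\tau^*$ and the colour of its root.

This colouring is equitable, since the colours of neighbours are obtained by shifting words and by extending or shortening lists. It refines the input colouring, so it refines the stable colouring. ∎

*Local version.* Steps 1–3 use no hypothesis on $H$. The roots of tree components are recognised by having degree at most 1 in $H[Z]$. So, in any coloured graph, a node in a tree component with at most $m$ nodes knows the isomorphism type of that component, rooted at itself, at time $\log_4m+O(1)$. It is then settled.

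### B.3. Proof of Lemma 4.5

Let $F_0^0$ be the path on seven nodes, rooted at its middle. Let $F_0^1$ be a root with two children, one a leaf and the other carrying two leaves. We call copies of these trees *gadgets*. Their roots have the same closed-walk generating function, because $g=1/(1-x^2\sum g_{\rm child})$ and
$$2\cdot\frac{1-x^2}{1-2x^2}=1+\frac1{1-2x^2}.$$

Write $[T,T']$ for a new root with subtrees $T$ and $T'$. Define
$$F^0_{j+1}=\big[[F^0_j,F^0_j],[F^1_j,F^1_j]\big],\qquad F^1_{j+1}=\big[[F^0_j,F^1_j],[F^0_j,F^1_j]\big].$$
The size, degree and diameter claims follow by induction, as does non-isomorphism of the rooted trees. The root of $F^i_{t+1}$ is its only node of degree 2 with two neighbours of degree 3. So the unrooted trees are not isomorphic either.

Each tree is a complete binary tree with gadgets at its leaves, which have height 0. A *$j$-block* is a subtree rooted at height $2j$. Let $\pi_j(v)$ be the isomorphism type of the $j$-block containing $v$, with $v$ marked. For a node above the $j$-blocks, let $\pi_j(v)$ be its height. We show by induction that the colouring after $j\le t$ full layers is constant on the classes of $\pi_j$, across both trees.

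Let $Q$ be one of $A^k,P_k,O_k$; in a forest, $P_k=O_k$. Switching the type of a gadget that contains neither $u$ nor $w$ does not change $Q(u,w)$, because excursions into it are closed walks at its root. By the symmetry of the binary tree, $Q(u,w)$ therefore depends only on $\pi_0(u)$, $\pi_0(w)$ and the height of their lowest common ancestor. The exception is when $u,w$ share a gadget, where it depends only on that gadget's type and their positions.

Let $\pi_{j+1}(u)=\pi_{j+1}(v)$, and let $C$ be a class of $\pi_j$. The $(j+1)$-blocks containing $u$ and $v$, if any, contribute equally to $(Q\mathbf 1_C)(u)$ and $(Q\mathbf 1_C)(v)$.

Every $(j+1)$-block contains two $j$-blocks of each type. So the number of nodes of $C$ in a subtree rooted at height $i\ge2j+2$ depends only on $i$. The remaining contributions, grouped by the height of the common ancestor, are thus equal too. This completes the induction.

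The two trees have equal $\pi_t$-histograms, and their roots have equal $\pi_t$-colours. ∎

### B.4. Proof of Theorem 4.1

**Lower bound.** Let $T$ be a tree of maximum degree at most 3 with $k\le\ln n/(4\varphi)$ nodes. Then $d=O(\log n)$ and $|\mathrm{Aut}\,T|\le6^k$. The number $\xi$ of components isomorphic to $T$ satisfies
$$\mathbb E\xi=(1+o(1))\frac{n\,e^{-\varphi k}}{d\,|\mathrm{Aut}\,T|}\ge n^{0.3-o(1)}.\tag{6}$$
Distinct components are disjoint, so
$$\mathbb E[\xi(\xi-1)]\le(1-p)^{-k^2}(\mathbb E\xi)^2=(1+o(1))(\mathbb E\xi)^2.$$
By Chebyshev's inequality, whp $T$ is a component.

Take the largest $t\ge0$ with $7\cdot4^{t+1}\le(s-1)/4$. If there is none, the lower bound is trivial. Whp both trees of Lemma 4.5 are components, and their roots are unsettled after $t$ full layers. Hence $D_{\rm full}\ge\log_4s-O(1)$.

**Upper bound.** For $d\ge\ln^5n$, use (F2). For $p\le n^{-3}$, whp there are no edges. In the remaining range, let $H=G[Y]$, with each node coloured by its set of neighbours in $X$.

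We first show that $D(G)\le D(H)+2$. The nodes of $X$ have unique colours at time 1, so the input colouring of $H$ is known at time 2. At any time $t\ge2$, let $\mathcal V_k$ be the span of all $A^jf$ with $j\le k$ and $f$ known. It contains the indicator of each node of $X$, so it is closed under zeroing the coordinates in $X$. By induction on $k$, it contains $A_H^kf$ for every known $f$ supported on $Y$.

Thus a $K$-walk layer on $G$ simulates a $K$-walk layer on $H$. The stable classes of $H$, together with the singletons of $X$, form an equitable partition of $G$. This gives the inequality.

It remains to bound the repeated limbs of $H$. Let $T,T'$ be disjoint isomorphic coloured limbs with $k$ nodes each. They have the same neighbours in $X$. By Theorem 4.3, $k\le n^{2/3}$ and at most $b=2\rho_0+4$ edges of $G$ leave $T\cup T'$.

The complete graph contains at most $\binom nk^2k^kk!\le n^{2k}e^k$ pairs of disjoint isomorphic $k$-node trees. The expected number of such pairs in $G$ with at most $b$ outgoing edges is therefore at most
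$$n^{2k}e^kp^{2k-2}\,\Pr\big[\mathrm{Bin}(2k(n-2k),p)\le b\big]\ \le\ n^6e^kd^{2k}e^{-(2-o(1))dk}\,O\big((1+2dk)^b\big).$$
Recall that $\varphi\ge\max(1,d/2)$. For $8s<k\le n^{2/3}$, the bound is at most $n^6e^{-(1-o(1))\varphi k}$, and its sum over these $k$ is $o(1)$.

So whp Lemma 4.4 applies with $m=8s$ and $\rho=\rho_0$. It gives $D(G)\le\log_4s+O(1)$. ∎

### B.5. Proof of Corollary 4.2

The first claim is immediate if $s$ is bounded. Otherwise, by (6), whp a path on $\lfloor(s-1)/4\rfloor$ nodes is a component. Hence $L+1=\Omega(s)$, and the claim follows from Theorem 4.1.

Fix $d\ne1$. By (F1) or Theorem 4.3, whp all pieces have at most $m=O(\log n)$ nodes. After $K_0$ rounds, 1-WL determines the walk counts that define $X$. From the next round on it simulates 1-WL on $H$, which stabilises on any two pieces within $2m$ rounds. So $L=O(\log n)$, proving statement 1.

By the Cayley–Hamilton theorem, walk lengths below $2m$ already make all distinctions between nodes of $H$ that longer walks make. This justifies $K=O(\log n)$ in Table 1.

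For the lower bound in statement 2, (6) shows that a given node is the root of a component $F^0_{t+1}$ with probability at least $\exp(-C4^t)$. Whp a component $F^1_{t+1}$ also exists, and then the node is unsettled.

For the upper bound, fix a large constant $m$ and a node $v$. We claim that, with probability at least $1-e^{-cm}-o(1)$, either $v\in X$ or its piece is a tree with fewer than $m$ nodes. For $d<1$ this follows from (F1), since whp $v$ is near no cycle of bounded length.

For $d>1$, follow Case 3 of B.1. Except with probability $\sum_{k\ge m}ke^{-\eta dk}$, inequality (3) holds for all connected $S\ni v$ with $m\le|S|\le\sqrt n$. Whp no short cycle is within distance $m$ of $v$, since only $n^{o(1)}$ nodes are that close to one. A connected set $S\subseteq Y$ of size $m$ containing $v$ then has at most one heavy edge. As $1\le\beta dm/2$, the same growth argument gives a contradiction. This proves the claim.

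Now apply the local version of Lemma 4.4 with $m=4^{t-O(1)}$. ∎

### B.6. Proof of Proposition 5.1

The classes of $\chi_0,\chi_1,\dots$ form a laminar family with fewer than $2n$ members. Fix such a class $C$ and nodes $u\ne v$. On the positive integers $k$ of one parity, the difference $(A^k\mathbf 1_C)(u)-(A^k\mathbf 1_C)(v)$ has the form $\sum_\mu c_\mu\mu^k$, with at most $n$ distinct bases $\mu>0$. It therefore vanishes identically or has fewer than $n$ zeros.

Call a zero of the second kind *exceptional*. Over all $C$, $u$, $v$ and both parities, there are fewer than $2n^4$ exceptional lengths.

Suppose that neither $a$ nor $a+1$ is exceptional. Then $\chi_t$, together with the vectors $A^a\mathbf 1_C$ and $A^{a+1}\mathbf 1_C$ for its classes $C$, determines $\chi_{t+1}$. By induction, $2t$ layers with alternating lengths $a,a+1$ refine $\chi_t$. A uniformly random $a\le n^5$ fails with probability at most $4/n$ on each graph. Averaging over $G(n,p)$ gives the last assertion. ∎
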